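# THE OPTIMAL TAIL EXPONENT FOR THE CUMULATIVE REGRET OF ESTIMATORS OF GAUSSIAN LINEAR SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The cumulative regret of the standard efficient estimators grows almost surely like $\tau\log N$. We ask how unlikely a regret above $x\log N$, with $x>\tau$, can be made. We consider smoothly parametrized, identifiable, stable and inverse stable Gaussian linear systems, a compact parameter set, and losses that are locally positive definite quadratic forms. Theorem 4.1 shows that, for any estimator and almost every parameter, the probability is at least $N^{-E^*(x)-o(1)}$, with an explicit exponent $E^*$. Theorem 6.1 shows that a single estimator, which knows neither the threshold, the loss nor the horizon, attains this exponent at almost every parameter. It does so for all $x>\tau$ if we disregard a start-up period of $N^{o(1)}$ steps, longer than any power of $\log N$. For the full regret it does so on a non-empty interval $\tau<x\le x_0$. Maximum likelihood is not optimal: by Theorem 5.1 its exponent, after the same start-up, is strictly smaller for every $x>\tau$, by a factor that tends to 4. Applications to ARMA prediction and to risk-sensitive identification are given in Section 7.

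**Keywords:** cumulative regret; large deviations; recursive estimation; stochastic complexity; risk-sensitive identification.

## 1 Introduction

The objective of this paper is to find the limits of reliability in on-line estimation. If a predictor is built at each time from the current estimate, then statistical uncertainty degrades its performance, and the sum of these losses is the cumulative regret. Gerencsér [4, 5] developed the tools for its pathwise analysis. The estimation error is represented as a weighted sum of scores, with a residual that is small in every $L_q$-norm, and the normalized error is shown to be mixing in logarithmic time. The regret then obeys a law of large numbers. For maximum likelihood and for stochastic Newton methods it grows like $\tau\log N$, where $\tau$ is the Cramér–Rao constant.

This law of large numbers averages over a time span of only $\log N$. Its exceptions therefore have probabilities that are merely polynomially small in $N$. Anyone who needs a guarantee on the regret has to know the exponent of these probabilities, and which estimator makes it largest. We answer these questions for Gaussian linear systems and locally quadratic losses, under Conditions 2.1–2.3.

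The answer is simplest when the loss is given locally by the Fisher information of a $d$-dimensional parameter. Then $\tau=d$. After a start-up period of $N^{o(1)}$ steps, the probability of a regret above $x\log N$ decays with the exponents

$$E^*(x)=\frac{(\sqrt x-\sqrt d)^2}{2},\qquad E^{ML}(x)=\frac{(x-d)^2}{8x}$$

for the best estimator and for maximum likelihood, respectively. Optimality is understood, as in Rissanen's theorem [12], at almost every parameter. Since $E^{ML}(x)<E^*(x)$ for all $x>d$, maximum likelihood is suboptimal at every threshold.

The *main result* is that the improvement costs nothing in the almost sure regret constant, and requires no choice of threshold or loss. One estimator, Algorithm OR, attains $E^*$ for all thresholds and all losses at once. It over-relaxes the maximum likelihood estimate, moving it away from the average of the estimates used so far, with a gain that tunes itself. If the start-up is counted too, optimality is proved for thresholds in an interval $(\tau,x_0]$.

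The closest *earlier work* is on risk-sensitive identification, introduced by Stoorvogel and van Schuppen [15] and developed by Gerencsér, Michaletzky and Vágó [6], with roots in exponential-quadratic control [14]. In [6] the criterion is defined through the limiting Gaussian error process. It is minimized over the gain matrix of a recursive method, for one given weight. The usefulness of enlarged gains and the optimal exponential cost of the Gaussian problem come from this literature. What we add is a bound on tail probabilities valid for arbitrary estimators, its attainment in the actual model, and simultaneous optimality.

The function $E^{ML}$ is the known rate function for quadratic functionals of the Ornstein–Uhlenbeck process [2]; see [9] for random walks in logarithmic time. The factor 4 has a deterministic counterpart in the $H^\infty$ analysis of least squares [7]. Large deviations and exponential moments of the error at a single time are treated in [1, 10]. Tails of the regret have also been studied for bandits [3, 11], where the mechanism is insufficient exploration.

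Our proofs borrow the volume argument of [12], the projected gradient inequality of [17], and, from adaptive stabilization [16], the idea of driving a gain by the square of the state.

## 2 Cumulative regret. Basic notions and conditions

We write $|v|_A^2=v^TAv$. For matrices, $|\cdot|$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and scalar product, $\|\cdot\|$ is the operator norm, and inequalities are in the semidefinite sense.

Let $\Theta\subset\mathbb R^d$ be open and let $\Theta_0\subset\Theta$ be compact. The true parameter $\theta$ lies in the interior of $\Theta_0$, and "almost every $\theta$" refers to Lebesgue measure there. Under $P_\theta$ the vector-valued observations $y_1,y_2,\dots$ satisfy

$$y=H(\theta)e$$

with zero initial conditions. The $e_t$ are independent with law $N(0,\Sigma(\theta))$.

**Condition 2.1** *For $z\in\Theta$, $H(z)$ is a square, causal, rational filter with constant term $I$. It has a state-space realization that is stable and inverse stable. The matrices of this realization, and $\Sigma(z)>0$, are three times continuously differentiable in $z$.*

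Let $\varepsilon(z)=H(z)^{-1}y$. Up to a constant, the conditional log-likelihood of $y_t$ is

$$l_t(z)=-\tfrac12|\varepsilon_t(z)|^2_{\Sigma(z)^{-1}}-\tfrac12\log\det\Sigma(z).$$

Put $L_{s,t}=l_{s+1}+\dots+l_t$ and $w(z,\theta)=\lim_t\mathrm E_\theta\, l_t(z)$.

**Condition 2.2** *For all $\theta\in\Theta$ we have $w(z,\theta)<w(\theta,\theta)$ if $z\ne\theta$, and the Fisher information $F=F(\theta)=-w_{zz}(\theta,\theta)$ is positive definite.*

An *estimator* is any sequence $\hat\theta_t\in\Theta_0$ such that $\hat\theta_t$ is a measurable function of $y_1,\dots,y_t$ and, possibly, of an independent randomization. The maximum likelihood estimator $m(t)$ is a measurable maximizer of $L_{0,t}$ over $\Theta_0$.

**Condition 2.3** *The loss $\ell(z,\theta)$ is continuous in $z\in\Theta_0$ and positive for $z\neq\theta$. For some positive definite $T=T(\theta)$ we have $\ell(z,\theta)=(1+o(1))|z-\theta|_T^2$ as $z\to\theta$.*

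The *cumulative regret* is

$$R_{M,N}=\sum_{M<t\le N}\ell(\hat\theta_t,\theta),\qquad R_N=R_{0,N}.$$

**Definition 2.1** *A sequence $M=M_N$ is a start-up if $\log M_N/\log N\to0$ and $\log M_N/\log\log N\to\infty$.*

Let $\tau_1\ge\dots\ge\tau_d$ be the eigenvalues of $\tilde T=F^{-1/2}TF^{-1/2}$, and let $\tau$ be their sum. For $0\le u<1/4$ let $\beta(u)$ be the smaller root of $\beta-\beta^2=u$. Define

$$E^*(x)=\frac12\sup_{0\le\lambda<1/\tau_1}\Big(\lambda x-\sum_i\frac{\lambda\tau_i}{1-\lambda\tau_i}\Big),\qquad
E^{ML}(x)=\frac12\sup_{0\le\lambda<1/(4\tau_1)}\Big(\lambda x-\sum_i\beta(\lambda\tau_i)\Big).$$

For $x>\tau$ each supremum is attained at a unique $\lambda>0$. Writing $\beta_i=\beta(\lambda\tau_i)$, differentiation gives the parametric forms

$$x=\sum_i\frac{\tau_i}{(1-\lambda\tau_i)^2},\qquad E^*(x)=\frac12\sum_i\Big(\frac{\lambda\tau_i}{1-\lambda\tau_i}\Big)^2,\tag{2.1}$$

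$$x=\sum_i\frac{\tau_i}{1-2\beta_i},\qquad E^{ML}(x)=\frac12\sum_i\frac{\beta_i^2}{1-2\beta_i}.\tag{2.2}$$

For $u>0$ we have $\beta(u)=u/(1-\beta(u))>u/(1-u)$. Hence $E^{ML}(x)<E^*(x)$ for every $x>\tau$. As $x\to\infty$ the two functions are asymptotic to $x/(8\tau_1)$ and $x/(2\tau_1)$.

**Discussion of the regret.** The typical loss is the excess mean square error of the predictor built from $z$. Sums of realized squared prediction errors, as in (2.27) of [5], contain an additional martingale. It does not affect the almost sure constant, but it does affect large deviations. Our theorems concern $R_N$ and $R_{M,N}$ only.

## 3 Likelihood ratios in logarithmic time

Conditions 2.1 and 2.2 are assumed from now on. Constants $C,c>0$ may change from line to line. In this section, and in the Appendix, all estimates are uniform for $\theta$ in compact subsets of $\operatorname{int}\Theta_0$. Set

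$$S=\log N,\qquad \gamma=1/100,\qquad n_j=j^{20},\qquad k_j=n_{j+1}-n_j,\qquad h_j=k_j/n_{j+1}.$$

*Block* $j$ is the interval $n_j<t\le n_{j+1}$. Its logarithmic length is asymptotic to $h_j\sim20/j$. Let $L_j=L_{n_j,n_{j+1}}$ and $m_j=m(n_j)$, and define $b_j$ by

$$m_{j+1}=m_j+h_j(b_j-m_j).$$

The normalized errors $Z_j=\sqrt{n_j}F^{1/2}(m_j-\theta)$ and $\xi_j=\sqrt{k_j}F^{1/2}(b_j-\theta)$ satisfy

$$Z_{j+1}=\sqrt{1-h_j}\,Z_j+\sqrt{h_j}\,\xi_j.\tag{3.1}$$

We use the following terms.

- A sequence is *predictable* if its $j$-th term is determined at time $n_j$.
- A *window* is a range $j_0\le j<j_1$, depending only on $N$, with $S^{200}<j_0=N^{o(1)}$ and $N/2\le n_{j_1}\le2N$. Over a window, $\sum h_j=S+o(S)$.
- An event is *negligible* if its $P_\theta$-probability is at most $\exp(-cS^{5/4})$ for large $N$.
- The signs $\simeq$, $\lesssim$, $\gtrsim$ allow an additive error $O(j^{-5/4})$. Such errors sum to $o(1)$ over a window.

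The next lemma is proved in the Appendix. Its first part is a representation of the type studied in [5], with stretched exponential tails in place of moment bounds.

**Lemma 3.1** *There are events $G_j=G_j(\theta)$, determined at time $n_{j+1}$, with the following properties for large $j$ and $N$.*

*(i) On $G_j$, the quantities $|Z_j|$, $|\xi_j|$ and $\max_{t\le n_{j+1}}|y_t|$ are $O(j^\gamma)$. For $n_j\le t\le n_{j+1}$,*

$$tF(m(t)-\theta)=\nabla L_{0,t}(\theta)+O(j^{2\gamma}),\qquad \sqrt{n_j}F^{1/2}(m(t)-\theta)=Z_j+O(j^{-1/3}).\tag{3.2}$$

*Moreover, for all $|f|\le j$,*

$$L_j(\theta+k_j^{-1/2}F^{-1/2}f)-L_j(\theta)=f^T\xi_j-\tfrac12|f|^2+O(j^{-6}).\tag{3.3}$$

*(ii) Let $\mathcal G$ be the event that $G_j$ holds for all $j\ge S^{200}-1$, and that $|Z_j|^2\le S^{5/4}$ for all such $j$ with $n_j\le2N$. Its complement is negligible.*

*(iii) Fix $r\ge1$ and $\delta>0$. If $j(1)>S^{200}$ and $j(l+1)\ge2j(l)$, then*

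$$P_\theta\big(\min_{l\le r}|Z_{j(l)}|^2\ge\delta S\big)\le N^{-cr\delta+o(1)},$$

*where $c$ does not depend on $r$ or $\delta$.*

*(iv) Let $\Psi_j$ be predictable symmetric matrices with $|\Psi_j|\le j^{1/10}$. Outside a negligible event, $|\sum h_j(\xi_j^T\Psi_j\xi_j-\operatorname{tr}\Psi_j)|\le1$ over every interval of indices above $S^{200}$.*

*(v) Given a past in $G_{j-1}$, the relative entropy of the conditional law of block $j$ under $z\in\Theta_0$, with respect to that under $\theta$, is at most $Ck_j|z-\theta|^2$.*

Let $z=(z_j)$ be a predictable $\Theta_0$-valued sequence on a window. We call $f_j=\sqrt{k_j}F^{1/2}(z_j-\theta)$ its *shift*. Let $P^z_\theta$ be the law under which block $j$ of the window is generated by the conditional densities of $z_j$, and all other data by those of $\theta$. Then

$$\Lambda=\frac{dP_\theta^z}{dP_\theta}=\exp\sum_j\eta_j,\qquad \eta_j=L_j(z_j)-L_j(\theta).\tag{3.4}$$

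The following is a version of Rissanen's volume argument [12].

**Lemma 3.2** *Let $N$ run through the powers of two. Let $z$ depend on $N$ but not on $\theta$. Then, for almost every $\theta$,*

$$P^z_\theta(\mathcal G)\le N^{-d/2+o(1)}.$$

*More generally, let $R^0(\theta)=\sum_{t\le n_{j_0}}|\hat\theta_t-\theta|^2$ for some estimator. Suppose that $P_\theta(R^0(\theta)\ge uS-1)\le N^{-\kappa+o(1)}$ uniformly on a closed cube in $\operatorname{int}\Theta_0$. Then, almost everywhere in the cube,*

$$P^z_\theta\big(\mathcal G,\ R^0(\theta)\ge uS\big)\le N^{-d/2-\kappa+o(1)}.\tag{3.5}$$

**Proof:** The first claim is the case $u=\kappa=0$. Divide the cube into $N^{o(1)}$ cells of diameter at most $n_{j_0}^{-2}$, and pick a point $\theta'$ in each. Let $\theta$ belong to the cell of $\theta'$.

On $\mathcal G(\theta)$ the likelihoods of the first $n_{j_0}$ observations under $\theta$ and $\theta'$ differ by a factor at most 2, by the bound on $|y_t|$. Also $|R^0(\theta)-R^0(\theta')|\le1$ and $|m_{j_1}-\theta|\le SN^{-1/2}$. The conditional densities in the window do not involve $\theta$. Thus the left hand side of (3.5) is at most

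$$2P^z_{\theta'}\big(R^0(\theta')\ge uS-1,\ |m_{j_1}-\theta|\le SN^{-1/2}\big).$$

By Fubini's theorem, its integral over the cell is at most $CS^dN^{-d/2-\kappa+o(1)}$. Its integral over the cube is therefore at most $N^{-d/2-\kappa+o(1)}$. The integrand exceeds $S^2$ times this bound on a set of measure at most $S^{-2}$. These measures are summable over powers of two, and the Borel–Cantelli lemma applies. ∎

## 4 A lower bound for arbitrary estimators

**Theorem 4.1** *Assume Conditions 2.1 and 2.2, and consider any estimator and any start-up $M$. For almost every $\theta$, every loss satisfying Condition 2.3 and every $x>\tau$,*

$$P_\theta(R_N\ge x\log N)\ \ge\ P_\theta(R_{M,N}\ge x\log N)\ \ge\ N^{-E^*(x)-o(1)}.$$

**Discussion of the result.** In the scalar case the unfavourable event has a simple description. The data behave as if the parameter lay between the truth and the current best guess, at only a fraction $1/a$ of the true distance from that guess. The information is then divided by $a^2$, so the regret of any estimator is at least $a^2\tau\log N$. The cost in relative entropy is $\frac12(a-1)^2\log N$.

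We first construct the change of measure. In the next lemma sums run over a window, and $o(S)$ is meant in $Q$-probability.

**Lemma 4.1** *Let $A$ be symmetric positive definite and let $\Phi$ be any $d\times d$ matrix. Let $(W_j)$ be predictable, with $W_{j_0}$ bounded in $P_\theta$-probability. Suppose that on $G_j\cap\{|W_j|\le S\}$*

$$W_{j+1}=W_j-h_jAW_j+\sqrt{h_j}(\xi_j-u_j)+O(j^{-3/2}),\qquad u_j=\sqrt{h_j}\,\Phi W_j.\tag{4.1}$$

*Then there are probability measures $Q=Q_{N,\theta}$ with $Q(\mathcal G)\to1$ such that:*

*(a) $\sum h_jW_jW_j^T=S(2A)^{-1}+o(S)$.*

*(b) If $z$ has shifts $f_j$, then for any fixed $C$, on the event $\sum|f_j-u_j|^2\le CS$,*

$$\log(dP^z_\theta/dQ)=-\tfrac12\sum|f_j-u_j|^2+o(S).$$

*(c) Events whose $Q$-probability tends to 1 have $P_\theta$-probability at least $N^{-\kappa-o(1)}$, where $\kappa=\frac12\operatorname{tr}\Phi(2A)^{-1}\Phi^T$.*

**Proof:** Let $\sigma$ be the first $j\ge j_0$ at which $G_{j-1}$ fails, or $|W_j|>S$, or $\sum_{j_0\le l<j}h_l|W_l|^2>S^{9/8}$, or $j=j_1$. Let $Q$ be the law (3.4) with shifts $u_j$ for $j<\sigma$ and zero afterwards.

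By Lemma 3.1(v), the relative entropy $\mathcal H$ of $Q$ with respect to $P_\theta$ is $O(S^{9/8})$. For every event $\mathcal E$,

$$Q(\mathcal E)\le\frac{\mathcal H+\log2}{\log(1/P_\theta(\mathcal E))}.$$

So negligible events have $Q$-probability tending to zero, and parts (ii) and (iv) of Lemma 3.1 can be used under $Q$.

Let $v_j$ be predictable, with $|v_j|\le j/2$ and $v_j=0$ for $j\ge\sigma$. Change the shifts of $Q$ by $\pm S^{-1/3}v_j$. By (3.3), on $\mathcal G$ the resulting log-likelihood ratio with respect to $Q$ is

$$\pm S^{-1/3}\sum v_j^T(\xi_j-u_j)-\tfrac12S^{-2/3}\sum|v_j|^2+o(1).$$

By Markov's inequality it exceeds $S^{1/3}$ with vanishing $Q$-probability. Hence, with $Q$-probability tending to 1,

$$\Big|\sum v_j^T(\xi_j-u_j)\Big|\le2S^{2/3}+S^{-1/3}\sum|v_j|^2.\tag{4.2}$$

For a fixed symmetric $\Psi$ and $j<\sigma$, (4.1) gives on $\mathcal G$

$$|W_{j+1}|_\Psi^2-|W_j|_\Psi^2\simeq-h_j|W_j|^2_{A\Psi+\Psi A}+2\sqrt{h_j}\,W_j^T\Psi(\xi_j-u_j)+h_j\xi_j^T\Psi\xi_j.$$

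Sum over $j<\sigma$, and use (4.2) and Lemma 3.1(iv). For $\Psi=I$ we get $|W_\sigma|^2+\sum_{j<\sigma}h_j|W_j|^2=O(S)$. Thus $\sigma=j_1$ with $Q$-probability tending to 1.

The terminal term is in fact $o(S)$. To see this, multiply the identity for $\Psi=I$ by $\omega_{j+1}$, where $\omega_j=(n_j/n_{j_1})^{\alpha}$ and $\alpha$ is the least eigenvalue of $A$. We have $\omega_{j+1}-\omega_j=(\alpha+o(1))h_j\omega_{j+1}$ and $\sum h_j\omega_{j+1}=O(1)$. Summation by parts, (4.2) and Lemma 3.1(iv) give $|W_{j_1}|^2=O(S^{2/3})$ in $Q$-probability.

For general $\Psi$ it follows that $\sum h_j|W_j|^2_{A\Psi+\Psi A}=S\operatorname{tr}\Psi+o(S)$. This is (a), because the Lyapunov equation $AX+XA=I$ has the unique solution $(2A)^{-1}$.

For (b) take $v_j=f_j-u_j$, replaced by zero if its norm exceeds $j/2$ or if $j\ge\sigma$. By (3.3) the log-likelihood ratio is $\sum v_j^T(\xi_j-u_j)-\frac12\sum|v_j|^2+o(1)$, and (4.2) applies. Finally, (a) and (b) with $z_j\equiv\theta$ give $\log(dP_\theta/dQ)=-\kappa S+o(S)$, which implies (c). ∎

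**Proof of Theorem 4.1:** Let $N$ be a power of two. Choose the window so that blocks $j_0-1,\dots,j_1-1$ lie in $(M_{N'},N]$ for all $N\le N'<2N$. Let $R$ be the regret over these blocks. Since $E^*$ is continuous, it suffices to prove the bound for $R$.

*Auxiliary sequences.* Let $\vartheta_j$ be the average of $\hat\theta_t$ over block $j-1$. For rational matrices $a$ and $\Gamma$, with $a$ invertible, define

$$\mu_{j_0}=m_{j_0},\qquad \mu_{j+1}=\mu_j+h_ja(b_j-\mu_j),\qquad z_j=\mu_j+\Gamma(\vartheta_j-\mu_j).$$

If $z_j\notin\Theta_0$, replace it by $m_j$. These sequences are predictable and do not involve $\theta$. Fix $\theta$ outside the countably many null sets that Lemma 3.2 assigns to them.

Put $\tilde a=F^{1/2}aF^{-1/2}$ and $W_j=\sqrt{n_j}F^{1/2}a^{-1}(\mu_j-\theta)$. Then

$$W_{j+1}=(1-h_j)^{-1/2}(I-h_j\tilde a)W_j+\sqrt{h_j}\,\xi_j.$$

This is (4.1) with $A=I/2$ and $\Phi=\tilde a-I$. The initial value is bounded in probability by (3.2). Let $Q$ be given by Lemma 4.1. For $s_j=\sqrt{k_j}(\mu_j-\theta)$, part (a) gives

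$$\sum|s_j|_T^2=x_aS+o(S),\qquad x_a=\operatorname{tr}\tilde T\tilde a\tilde a^T.\tag{4.3}$$

We claim that for $x<x_a$ the event $\mathcal E=\{R\le xS\}$ satisfies $Q(\mathcal E)\to0$.

*Passing to block averages.* Given $\delta>0$, we have $\ell(z,\theta)\ge(1-\delta)|z-\theta|_T^2$ in some ball around $\theta$. On $\mathcal E$ only $O(S)$ of the estimates lie outside this ball. They contribute $O(S/k_j)$ to $\vartheta_j-\theta$, and $\sum S^2/k_j\to0$. Since $k_j/k_{j-1}\to1$ and $\delta$ is arbitrary, Jensen's inequality gives

$$\sum k_j|\vartheta_j-\theta|_T^2\le xS+o(S)\quad\text{on }\mathcal E.\tag{4.4}$$

Put $v_j=\sqrt{k_j}(\vartheta_j-\mu_j)$. The statements in the next step hold on $\mathcal E$, up to events of vanishing $Q$-probability.

*Orthogonality.* By (4.3) and (4.4), $\sum|v_j|^2=O(S)$. So no $z_j$ is replaced, and the shifts of $z$ satisfy

$$f_j-u_j=\sqrt{h_j}\,W_j+F^{1/2}\Gamma v_j+O(j^{-3/2}|W_j|).$$

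For each $\delta>0$, Lemma 3.2 gives

$$Q\big(\mathcal G,\ dP_\theta^z/dQ\ge N^{-d/2+\delta}\big)\le N^{d/2-\delta}P_\theta^z(\mathcal G)\to0.$$

By Lemma 4.1(b), therefore, $\sum|f_j-u_j|^2\ge dS-o(S)$. Since $\sum h_j|W_j|^2=dS+o(S)$, we obtain

$$2\sum\sqrt{h_j}\,W_j^TF^{1/2}\Gamma v_j\ge-C|\Gamma|^2S-o(S),$$

with $C$ independent of $\Gamma$. Take for $\Gamma$ the matrices with a single non-zero entry $\pm\delta$, where $\delta$ is rational and arbitrarily small. It follows that $\sum\sqrt{h_j}\,W_jv_j^T=o(S)$, and hence $\sum s_j^TTv_j=o(S)$. Consequently

$$\sum k_j|\vartheta_j-\theta|_T^2=\sum|s_j+v_j|_T^2\ge x_aS-o(S).$$

This contradicts (4.4) and proves the claim.

*Conclusion.* By Lemma 4.1(c), $P_\theta(R>xS)\ge N^{-|\tilde a-I|^2/2-o(1)}$ whenever $x<x_a$. For $\tilde a=(I-\lambda\tilde T)^{-1}$, the pair $(x_a,|\tilde a-I|^2/2)$ is the one given in (2.1). Approximation by rational $a$, and continuity, complete the proof. ∎

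## 5 The exponent of maximum likelihood

**Theorem 5.1** *Assume Conditions 2.1–2.3 and let $\hat\theta_t=m(t)$. For every $\theta\in\operatorname{int}\Theta_0$, every start-up $M$ and every $x>\tau$,*

$$P_\theta(R_{M,N}\ge x\log N)=N^{-E^{ML}(x)+o(1)}.$$

**Proof:** By (3.2), on $\mathcal G$ the regret over a window is $(1+o(1))\sum h_j|Z_j|^2_{\tilde T}+o(1)$. For $0<\lambda<1/(4\tau_1)$ let $\Phi=\beta(\lambda\tilde T)$. Then $0<\Phi<I/2$ and $\Phi-\Phi^2=\lambda\tilde T$.

*Lower bound.* Take a window inside $(M,N]$. By (3.1), $W_j=Z_j$ satisfies (4.1) with $A=I/2-\Phi$. Under $Q$ the regret over the window is $S\sum_i\tau_i/(1-2\beta_i)+o(S)$. Lemma 4.1(c), (2.2) and continuity give the lower bound.

*Upper bound.* Fix $\delta>0$. Take $r$ indices between $S^{200}$ and $S^{201}$ as in Lemma 3.1(iii), with $cr\delta>E^{ML}(x)$. It suffices to treat the event that one of them, $j_0$, has $|Z_{j_0}|^2\le\delta S$.

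Use the window from $j_0$ that covers $(M,N]$. Take the shifts $\sqrt{h_j}\Phi Z_j$, replaced by zero if $|Z_j|>S$. By (3.1) and (3.3), on $\mathcal G$,

$$2\eta_j\simeq|Z_{j+1}|_\Phi^2-|Z_j|_\Phi^2+h_j|Z_j|^2_{\Phi-\Phi^2}-h_j\xi_j^T\Phi\xi_j.$$

Thus, outside a negligible event,

$$\lambda\sum h_j|Z_j|^2_{\tilde T}\le2\log\Lambda+(\operatorname{tr}\Phi+\delta+o(1))S.$$

Since $\mathrm E_\theta\Lambda=1$, Markov's inequality gives the exponent $(\lambda x-\operatorname{tr}\Phi-\delta)/2$. Optimize over $\lambda$ and let $\delta\to0$. ∎

Following [5], $O_M(c_t)$ denotes a term whose $L_q$-norm is $O(c_t)$ for every $q$.

**Corollary 5.1** *Assume Conditions 2.1–2.3. Suppose that an estimator satisfies, under $P_\theta$ and for some $\epsilon>0$,*

$$\hat\theta_t-\theta=t^{-1}F^{-1}\nabla L_{0,t}(\theta)+O_M(t^{-1/2-\epsilon}).$$

*Then $P_\theta(R_N\ge x\log N)\ge N^{-E^{ML}(x)-o(1)}$ for every $x>\tau$.*

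**Proof:** For fixed $\delta,q>0$, Markov's inequality shows that the residual is at most $t^{-1/2-\epsilon/2}$ for all $t>N^\delta$, except with probability $O(N^{-q})$. By a diagonal choice, the same holds for all $t>M_N$ and every $q$, for some start-up $M$. Outside this exceptional event, on $\mathcal G$, (3.2) gives $\sum_{t>M}|\hat\theta_t-m(t)|^2=o(1)$. Now apply Theorem 5.1. ∎

**Remark.** This is the representation established for recursive prediction error and stochastic Newton methods in Theorems 2.4 and 4.4 of [5], under the conditions given there. The property that makes these methods efficient also prevents them from attaining $E^*$.

## 6 An estimator that attains the bound

Let $J_1=2$ and $J_{i+1}=J_i^2$. *Epoch* $i$ consists of the blocks $J_i\le j<J_{i+1}$, and its *budget* is $\rho_i=J_i^{1/400}$. Let $\Pi_i$ be the Frobenius projection onto the set of symmetric matrices $0\le K\le iI$.

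**Algorithm OR** (over-relaxation). Up to time $n_2$, output a fixed point of $\Theta_0$. At the first block $J=J_i$ of epoch $i$, reset

$$\hat F=F(m_J),\qquad\bar z_J=m_J,\qquad K_J=0.$$

Within the epoch compute

$$D_j=\sqrt{n_j}\,\hat F^{1/2}(m_j-\bar z_j),\qquad g_j=K_jD_j+\frac{|D_j|^2}{i}D_j,\tag{6.1}$$

$$z_j=m_j+n_j^{-1/2}\hat F^{-1/2}g_j,\qquad \bar z_{j+1}=\bar z_j+h_j(z_j-\bar z_j),\tag{6.2}$$

$$K_{j+1}=\Pi_i\Big(K_j+\frac{h_j}{2i}(D_jD_j^T-I)\Big).\tag{6.3}$$

Blocks are *active* as long as $|D_j|\le\rho_i$, $\sum_{J\le l<j}h_l|g_l|^2\le\rho_i$ and $z_j\in\Theta_0$. From the first failure to the end of the epoch, set $z_j=m_j$ instead. On block $j$, output $\hat\theta_t=z_j$.

**Theorem 6.1** *Assume Conditions 2.1 and 2.2, and consider Algorithm OR. For almost every $\theta$, the following hold for every loss satisfying Condition 2.3.*

*(a) For every start-up $M$ and every $x>\tau$,*

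$$P_\theta(R_{M,N}\ge x\log N)\le N^{-E^*(x)+o(1)}.$$

*(b) There is an $x_0>\tau$, depending on $\theta$ and on the loss, such that the same bound holds for the full regret $R_N$ when $\tau<x\le x_0$.*

*(c) $\limsup_N R_N/\log N\le\tau$ almost surely.*

By Theorem 4.1 the exponents in (a) and (b) are exact, and no estimator improves on them on a set of parameters of positive measure.

**Discussion of the algorithm.** The gain $K_j$ grows in those directions in which $m_j$ persistently runs away from the average of the earlier outputs. The cubic term deals with excursions that are too fast for $K_j$. The proof shows that any excess regret forces the predictor based on $z$ to have an unusually large likelihood, and Lemma 3.2 limits how often this can happen. The numerical exponents in the algorithm are chosen for ease of proof and are not tuned for finite samples.

We consider blocks $j<j_1$, where $N\le n_{j_1}\le2N$. They belong to epochs with $i=O(\log S)$. Note that $\rho_i>\sqrt S$ is equivalent to $J_i>S^{200}$. The following is the key lemma.

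**Lemma 6.1** *Outside a negligible event the following holds for every epoch $i$ with $\rho_i>\sqrt S$. Suppose that its blocks $J=J_i\le j<\sigma$ are active. Let $D_\sigma$ be computed before any reset, and let sums run over these blocks. Then for all $0\le B\le iI$,*

$$\sum h_j\big(|g_j|^2+|D_j|_B^2\big)+\frac{|D_\sigma|^4}{2i}\le2\sum\eta_j+|Z_J|^2-|Z_\sigma|^2+\Big(d+\operatorname{tr}B+\frac Ci\Big)\sum h_j+i|B|^2+C.\tag{6.4}$$

*If $0\le U<I$ and $B=U(I-U)^{-1}$, then the shifts $f_j$ of $z$ satisfy*

$$\sum|f_j|_U^2\le\sum h_j\big(|g_j|^2+|D_j|_B^2\big)+|Z_\sigma-D_\sigma|_U^2-|Z_J|_U^2+C.\tag{6.5}$$

**Proof:** We work on $\mathcal G$, drop the index $j$, and write $\Delta$ for forward differences. On an active block, $\xi,Z,D,K$ and $g$ are $O(j^{2\gamma})$. Since $j\le J^2$, we have $\hat F=F+O(j^{-4})$.

Put $X=Z+g$. Then $f=\sqrt hX+O(j^{-3/2+2\gamma})$. The identity

$$m_{j+1}-\bar z_{j+1}=(1-h)(m_j-\bar z_j)+h(b_j-z_j)$$

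and (3.1) give

$$\Delta D=\sqrt h\,\xi-h(X+D/2)+O(j^{-3/2}),\qquad\Delta Z=\sqrt h\,\xi-hZ/2+O(j^{-3/2}).\tag{6.6}$$

*A potential.* Let $V=\frac12|D|_K^2+|D|^4/(4i)$. Its gradient in $D$ is $g$, and its Hessian is $\Psi=K+(|D|^2I+2DD^T)/i$. The projection is non-expansive, so $|\Delta K|\le h(|D|^2+\sqrt d)/(2i)$. By Taylor's formula and (3.3),

$$2\Delta V\lesssim2\sqrt h\,g^T\xi-hg^T(2X+D)+h\xi^T\Psi\xi+\frac h{2i}|D|^2(|D|^2+\sqrt d),$$

$$\Delta|Z|^2\simeq2\sqrt h\,Z^T\xi-h|Z|^2+h|\xi|^2,\qquad 2\eta\simeq2\sqrt h\,X^T\xi-h|X|^2.$$

All omitted terms are $O(j^{-3/2+10\gamma})$. In $2\eta-\Delta|Z|^2-2\Delta V$ the terms of order $\sqrt h$ cancel, and $|Z|^2-|X|^2+2g^TX=|g|^2$. Hence

$$2\eta-\Delta|Z|^2-2\Delta V\gtrsim h\Big(|g|^2+g^TD-\xi^T(I+\Psi)\xi-\frac{|D|^2(|D|^2+\sqrt d)}{2i}\Big).$$

After summation, Lemma 3.1(iv) lets us replace $\xi^T(I+\Psi)\xi$ by $d+\operatorname{tr}K+(d+2)|D|^2/i$. We have $g^TD=|D|_K^2+|D|^4/i$, and $\frac12|D|^4-C|D|^2$ is bounded below. Since $V_J=0$,

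$$\sum h\big(|g|^2+\langle K,DD^T-I\rangle\big)+2V_\sigma\le2\sum\eta+|Z_J|^2-|Z_\sigma|^2+\Big(d+\frac Ci\Big)\sum h+C.\tag{6.7}$$

*The gain competes with every $B$.* As in [17], (6.3) gives

$$|K_{j+1}-B|^2\le|K-B|^2+\frac hi\langle K-B,DD^T-I\rangle+\frac{h^2}{4i^2}|DD^T-I|^2.$$

Summing, we get $\sum h\langle B-K,DD^T-I\rangle\le i|B|^2+C$. Insert this in (6.7) and use $2V_\sigma\ge|D_\sigma|^4/(2i)$. This proves (6.4).

*The regret.* Put $Y=Z-D$, so that $Y_J=Z_J$ and $X-Y=D+g$. By (6.6), $\Delta Y=h(X-Y/2)+O(j^{-3/2})$. Therefore

$$|f|_U^2\simeq h|X|_U^2\simeq\Delta|Y|_U^2+h|D+g|_U^2.$$

Completing the square in an eigenbasis of $U$ shows that $|D+g|_U^2\le|g|^2+|D|_B^2$. Summation gives (6.5). ∎

Let $i_0=i_0(N)$ be the first epoch with $\rho_i\ge S^2$. Then $i_0\to\infty$. For fixed $l$, $J_{i_0+l}$ is bounded by a power of $S$.

**Lemma 6.2** *(i) Outside a negligible event, all blocks $J_{i_0}\le j<j_1$ are active.*

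*(ii) On every closed cube in $\operatorname{int}\Theta_0$ there is a $c_0>0$ with the following property. For each fixed $l\ge0$ and $u\ge0$, with $j_0=J_{i_0+l}$, uniformly on the cube,*

$$P_\theta\big(R^0(\theta)\ge uS-1\big)\le N^{-c_0u+o(1)}.$$

**Proof:** (i) Within an epoch, $\exp\sum\eta_j$ is a non-negative martingale with mean 1. By the maximal inequality, all partial sums $\sum\eta_j$ are at most $S^{5/4}$ outside a negligible event.

Suppose that $\sigma<j_1$ is the first inactive block of an epoch $i\ge i_0$. By (6.4) with $B=0$, both $\sum h_j|g_j|^2$ and $|D_\sigma|^4/i$ are $O(S^{5/4})$. So the two budget tests are passed. The proposed $z_\sigma$ is within $O(\sigma^{-9})$ of $\theta$, and hence lies in $\Theta_0$. This is a contradiction.

(ii) By (6.2),

$$R^0(\theta)\le C+C\sum_{j<j_0}k_j|m_j-\theta|^2+C\sum_{j<j_0,\ j\text{ active}}h_j|g_j|^2.$$

The first sum has a tail of the required form by Lemma 8.1, since $\log^2n_{j_0}=o(S)$.

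In the second sum, epoch $i$ contributes at most $\rho_i+C$. So the epochs with $\rho_i\le\sqrt S$ contribute $o(S)$. To the others apply (6.4) with $B=0$. At most two of them precede $i_0$, and by (i) the terms in $Z$ telescope from $i_0$ on. Outside a negligible event their contribution is therefore at most

$$2\log\Lambda'+\sum_{i\le i_0,\ \rho_i>\sqrt S}|Z_{J_i}|^2+o(S).$$

Here $\Lambda'$ is the likelihood ratio over their active blocks. It has mean 1, because activity is predictable. The sum has at most three terms. Markov's inequality and Lemma 3.1(iii) with $r=1$ now give the claim, with $c_0$ independent of $l$. ∎

**Proof of Theorem 6.1:** By monotonicity of the regret and continuity of $E^*$, we may let $N$ run through powers of two. Cover $\operatorname{int}\Theta_0$ by countably many closed cubes. Apply Lemma 3.2 to the output $z$ of the algorithm, with $j_0=J_{i_0+l}$ and $\kappa=c_0u$, for all $l\geq0$ and all rational $u\ge0$. Fix $\theta$ outside the resulting null set, which does not depend on the loss.

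Given $x>\tau$, take $\lambda$ from (2.1) and put $U=\lambda\tilde T$, $B=U(I-U)^{-1}$. Then $2E^*(x)=\lambda x-\operatorname{tr}B$.

Fix a rational $\delta>0$, and choose $r$ in Lemma 3.1(iii) with $cr\delta>E^*(x)$. It suffices to bound the probabilities on each of the $r$ events

$$\mathcal A=\{|Z_{j_0}|^2\le\delta S\},\qquad j_0=J_{i_0+l},\quad 0\le l<r.$$

Let $R$ be the regret over the window that starts at $j_0$.

*Pasting the epochs together.* By Lemma 6.2(i) we may assume that the whole window is active. For large $N$ we have $B\le i_0I$. Add (6.4) and (6.5) over the epochs of the window. At the end of each epoch,

$$|Z-D|_U^2-|Z|_U^2-\frac{|D|^4}{2i}\le2|Z||D|+|D|^2-\frac{|D|^4}{2i}\le Ci\,(1+|Z|^{4/3})=O(S^{5/6}\log S).$$

There are $O(\log S)$ epochs, so these terms add up to $o(S)$. So do the terms $i|B|^2+C$ and, since $i_0\to\infty$, the terms $(C/i)\sum h_j$. The remaining terms $|Z_J|_{I-U}^2-|Z_\sigma|_{I-U}^2$ telescope.

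Also $\lambda R=(1+o(1))\sum|f_j|_U^2$ by Condition 2.3. Thus on $\mathcal A$, outside a negligible event,

$$(1-o(1))\lambda R\le2\log\Lambda+(d+\operatorname{tr}B+\delta+o(1))S.$$

If $R\ge vS$, this is a lower bound for $\Lambda=dP_\theta^z/dP_\theta$. Changing measure and using (3.5), we get

$$P_\theta\big(\mathcal A,\ R\ge vS,\ R^0(\theta)\ge uS\big)\le N^{-(\lambda v-\operatorname{tr}B-\delta)/2-c_0u+o(1)}.\tag{6.8}$$

*Proof of (a).* Any start-up eventually exceeds $n_{j_0}$. Take $u=0$ and $v=x$ in (6.8), and let $\delta\to0$.

*Proof of (b).* Choose $C_\ell$ with $\ell(z,\theta)\le C_\ell|z-\theta|^2$ on $\Theta_0$. Then $R_N\le C_\ell R^0(\theta)+R$. By (2.1), $\lambda\to0$ as $x\downarrow\tau$. So there is an $x_0>\tau$ such that $\lambda C_\ell\le2c_0$ for $x\le x_0$.

For such $x$, the event $C_\ell R^0(\theta)\ge xS$ has probability at most $N^{-\lambda x/2+o(1)}$ by Lemma 6.2(ii), which is small enough. Split its complement into finitely many events $uS\le R^0(\theta)<(u+\delta)S$, with $u=0,\delta,2\delta,\dots$. On each of them apply (6.8) with $v=x-C_\ell(u+\delta)$. Since $c_0u\ge\lambda C_\ell u/2$, every resulting exponent is at least $E^*(x)-C\delta$. Let $\delta\to0$.

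*Proof of (c).* The bounds in (b) are summable over powers of two. Apply the Borel–Cantelli lemma and let $x\downarrow\tau$. ∎

## 7 Two applications

**Prediction of ARMA processes.** Consider Gaussian ARMA$(p,q)$ processes with known innovation variance $\sigma^2$. Let $\Theta$ consist of the stable, invertible, coprime models of exact orders $p$ and $q$. Take the loss

$$\ell(z,\theta)=\sigma^{-2}\lim_t\mathrm E_\theta\,\varepsilon_t(z)^2-1.$$

Then $T=F$ and $\tau=d=p+q$, which is the constant of Theorem 2.7 of [5] in units of $\sigma^2$. Formulas (2.1) and (2.2) reduce to the two exponents displayed in the Introduction.

Suppose that we want $R_{M,N}<x\log N$ with confidence $1-N^{-r}$, where $M$ is a start-up. For almost every $\theta$, the critical values of $x$ are

$$x^*=\big(\sqrt{2r}+\sqrt{p+q}\big)^2,\qquad x^{ML}=\big(\sqrt{2r}+\sqrt{2r+p+q}\big)^2.$$

No estimator achieves a value below $x^*$, and Algorithm OR achieves every value above it. For an ARMA$(1,1)$ process and confidence $1-1/N$, we get $x^*=8$, while $x^{ML}\approx11.66$.

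**Risk-sensitive identification.** Assume Conditions 2.1–2.3 and $T<F$. Fix a start-up $M$ and a cap $\bar x\ge\sum_i\tau_i/(1-\tau_i)^2$, and consider

$$\mathcal J_N=\frac2{\log N}\log\mathrm E_\theta\exp\big(\tfrac12\min(R_{M,N},\bar x\log N)\big).$$

Apply Theorem 4.1 at the threshold that corresponds to $\lambda=1$ in (2.1). For any estimator and almost every $\theta$ it gives

$$\liminf_N\mathcal J_N\ge\operatorname{tr}T(F-T)^{-1}.$$

The same lower bound holds, a fortiori, without the cap and the start-up.

Conversely, $x-2E^*(x)\le\operatorname{tr}T(F-T)^{-1}$ for all $x$. Divide $[0,\bar x]$ into short intervals and apply Theorem 6.1(a). It follows that for Algorithm OR, $\mathcal J_N$ converges to this trace at almost every $\theta$. In [6] the gain is designed for one weight matrix. Here a single estimator is optimal for the capped criterion, among all estimators and for all weights $0<T<F$.

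**Conclusion.** The almost sure regret constant does not single out a best estimator. The tail of the regret distinguishes between efficient methods, and its optimum is attained by a self-tuning over-relaxation of maximum likelihood. We have not determined the exponent of the full regret beyond $x_0$. There the first $O(\log N)$ estimates can matter, and with them the behaviour of the model and of the loss far from $\theta$. Non-Gaussian noise and closed-loop operation are also not covered.

## 8 Appendix: Auxiliary results

We use two standard facts about a standard Gaussian vector $\nu$. First, a polynomial $\pi$ of degree at most two satisfies $\|\pi(\nu)\|_{L_q}\le(q-1)\|\pi(\nu)\|_{L_2}$ for $q\ge2$; see [8], Chapter 5. Second, for symmetric $A$ the form $\nu^TA\nu$ has variance $2|A|^2$, and by the Hanson–Wright inequality [13],

$$P\big(|\nu^TA\nu-\operatorname{tr}A|\ge v\big)\le2\exp\big(-c\min(v^2/|A|^2,\ v/\|A\|)\big).\tag{8.1}$$

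By Condition 2.1, the impulse responses of $H(z)$ and $H(z)^{-1}$ and their first three derivatives decay exponentially, uniformly on compact sets. Hence, under $P_\theta$, each derivative of $L_{s,t}(z)$ of order $0,\dots,3$ is a constant plus a quadratic form in the normalized innovations. Its matrix has operator norm $O(1)$ and rank $O(t-s)$. Its mean differs by $O(1)$ from the corresponding derivative of $(t-s)w(z,\theta)$.

**Proof of Lemma 3.1:** Let $\Omega_{s,t}$ be the $C^2$-norm of $L_{s,t}-(t-s)w(\cdot,\theta)$ on $\Theta_0$. At each point of a compact neighbourhood of $\Theta_0$, the derivatives of this function up to order three have $L_q$-norm at most $Cq\sqrt{t-s}$. Sobolev's inequality with exponent $d+1$, on finitely many balls, gives the same bound for $\Omega_{s,t}$ when $q\ge d+1$. So $\Omega_{s,t}/\sqrt{t-s}$ has uniformly exponential tails.

Let $G_j$ be the event that

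$$\Omega_{s,t}\le j^\gamma\sqrt{t-s}\quad\text{and}\quad|\varepsilon_t(\theta)|\le j^\gamma\qquad\text{for all }0\le s<t\le n_{j+1}.$$

Then $P_\theta(G_j^c)\le C\exp(-cj^\gamma)$. The sum of these probabilities over $j\ge S^{200}-1$ is at most $\exp(-cS^2)$.

(i) The bound on $y_t$ follows from stability. Condition 2.2 and compactness give

$$w(\theta,\theta)-w(z,\theta)\ge c|z-\theta|^2\quad\text{on }\Theta_0.\tag{8.2}$$

Hence on $G_j$, for $n_j\le t\le n_{j+1}$, we have $|m(t)-\theta|^2\le Cj^\gamma t^{-1/2}$. So $m(t)$ is an interior point, and

$$0=\nabla L_{0,t}(\theta)-tF(m(t)-\theta)+O\big(j^\gamma\sqrt t\,|m(t)-\theta|+t|m(t)-\theta|^2\big).$$

This gives $|m(t)-\theta|\le Cj^\gamma t^{-1/2}$, and then the first part of (3.2). The second part follows from $|\nabla L_{n_j,t}(\theta)|\le Cj^\gamma\sqrt{k_j}$. Subtracting the representations at the two ends of the block, we get

$$\xi_j=\zeta_j+O(j^{-9}),\qquad\zeta_j=k_j^{-1/2}F^{-1/2}\nabla L_j(\theta).$$

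Taylor's formula gives (3.3), since its remainder is $O((j^\gamma|f|^2+|f|^3)k_j^{-1/2})$.

(ii) and (iii). Let $1\le v\le S^2$. Suppose that the $G_j$ hold and that $|Z_{j(l)}|^2\ge v$ for $l=1,\dots,r$. By (3.2) there are signed coordinate vectors $a_l$ such that

$$\sum_l n_{j(l)}^{-1/2}\,a_l^T\nabla L_{0,n_{j(l)}}(\theta)\ge cr\sqrt v.$$

For fixed $a_l$ the left hand side is a centred quadratic form, with operator norm $O(n_{j(1)}^{-1/2})$. The score is a martingale and the $n_{j(l)}$ grow at least geometrically, so the variance is $O(r)$. By (8.1) the probability is at most $2(2d)^re^{-crv}$.

Taking $v=\delta S$ gives (iii). Taking $r=1$ and $v=S^{5/4}$, with a union bound over $j$, gives (ii).

(iv) Given the past, $\nabla L_j(\theta)$ is a centred polynomial of degree two in the innovations of block $j$. Its centred quadratic part is the score of a system started at rest, and has covariance $k_jF+O(1)$. Its linear part comes from the earlier innovations and has variance $O(j^{2\gamma})$ on $G_{j-1}$.

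Thus on $G_{j-1}$ all conditional moments of $\zeta_j$ are bounded, and its conditional covariance is $I+O(j^{-1})$. The same holds for the conditional second moment after truncation at $|\zeta_j|\le Cj^\gamma$, and this truncation changes nothing on $G_j$.

On $\mathcal G$ the sums in (iv) therefore differ by $o(1)$ from increments of a martingale whose $j$-th difference is $O(j^{-3/4})$. Since $\sum_{j>S^{200}}j^{-3/2}=O(S^{-100})$, the maximal form of Azuma's inequality proves (iv).

(v) For some $\varrho<1$, the relative entropy of the two Gaussian conditional laws of $y_t$ is at most $C|z-\theta|^2(1+\sum_{s\ge1}\varrho^s|y_{t-s}|^2)$. We have $y=H(z)\varepsilon(z)$. Before the block, $\varepsilon_t(z)=O(j^\gamma)$ on $G_{j-1}$. Within the block, under $z$, the $\varepsilon_t(z)$ are independent with law $N(0,\Sigma(z))$. So the conditional second moment of $y_t$ in the block is $O(1+j^{2\gamma}\varrho^{t-n_j})$. Summing over the block proves (v). ∎

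**Lemma 8.1** *For large $n$ and all $u>0$,*

$$P_\theta\Big(\sum_{n_j\le n}k_j|m_j-\theta|^2\ge u\Big)\le\exp(C\log^2n-cu).$$

**Proof:** The sum is $O(n)$, so we may assume that $C\log^2n\le u\le C'n$. By (8.1) we may also discard the event $\sum_{t\le n}|y_t|^2>n^2$.

For integers $-C\le l\le\log_2n$, let $t_l$ be the last time $t\le n$ with $2^{-l-1}<|m(t)-\theta|\le2^{-l}$. Omit $l$ if there is no such time. With $\mathcal W=\sum_lt_l4^{-l}$, the sum in the lemma is at most $C(1+\mathcal W)$.

Let $z_l$ be a point nearest to $m(t_l)$ in a fixed $n^{-3}$-net of $\Theta_0$. Then $|z_l-\theta|$ is of order $2^{-l}$. By the definition of $m(t_l)$,

$$\mathcal Q=\sum_l\big(L_{0,t_l}(z_l)-L_{0,t_l}(\theta)\big)\ge-C\log n.$$

There are at most $\exp(C\log^2n)$ possible lists $(t_l,z_l)$. Fix one with $\mathcal W\ge cu$. By (8.2), the mean of $\mathcal Q$ is at most $C\log n-c\mathcal W$.

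The matrix of the $l$-th term has operator norm $O(2^{-l})$ and rank $O(t_l)$. So the matrix of $\mathcal Q$ has operator norm $O(1)$, and its squared Frobenius norm is at most

$$C\sum_{l,l'}2^{-l-l'}\min(t_l,t_{l'})\le C\mathcal W.$$

By (8.1), $P_\theta(\mathcal Q\ge-C\log n)\le2e^{-c\mathcal W}$. A union bound over the lists completes the proof. ∎
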